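# The Price of Using the Same Information in the Worst and Average Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite dimensional linear problems with errors measured in a Hilbert space, Traub, Wasilkowski and Woźniakowski proved that the same information is optimal in the worst and average cases. We determine how far this conclusion extends for nonadaptive information in their model. If the target space has dimension at least $n+2$, the conclusion holds for all problems at cardinality $n$ only when the norm comes from an inner product. For every infinite dimensional target we find, up to absolute constants, the least factor by which one information operator can be guaranteed to approach both minimal errors. Its largest order is $(n/\log n)^{1/4}$. We also obtain the sharp order for all cardinalities between $n$ and $2n$, for $L_q$ targets and for $L_2$ approximation from function values.

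## CONTENTS

1. Introduction
2. Worst and Average Case Models
3. Exactly Optimal Information
4. Nearly Optimal Information
5. How Much Do Additional Evaluations Help?
6. Function Values
7. Example

## 1. Introduction

Traub, Wasilkowski and Woźniakowski [84], cited below as TWW, compare a worst case and an average case model for linear problems. They show that a user need not choose between the models, since one information operator and one algorithm minimize both errors. Their proof assumes that errors are measured in a Hilbert space and that all linear functionals may be evaluated. Uniform approximation violates the first assumption, and approximation from function values violates the second. We ask what is lost in each case.

Much is known about the two models separately. Extensions of the average case results to infinite dimensions are due to Wasilkowski and Woźniakowski [84], [86]. Optimality of the spline *algorithm* does not require a Hilbert target; see Micchelli [84] and Traub, Wasilkowski and Woźniakowski [88]. The power of function values in each model is surveyed by Novak and Woźniakowski [11], and the sharp worst case bound for $L_2$ approximation in Hilbert spaces is due to Dolbeault, Krieg and Ullrich [23].

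The closest result on *information* that serves both models remains Theorem 4.1 of TWW. Its matrix form is that a truncated singular value decomposition is best in both the spectral and the Frobenius norm (Mirsky [60]). We know of no earlier converse to this theorem, or of sharp bounds on its failure.

Fix $n$. By the *price* with $M$ evaluations we mean the least factor $\Delta$ such that every problem has nonadaptive information of cardinality at most $M$ whose two errors are each within $\Delta$ of the best possible with $n$ evaluations. We prove the following.

1. Exact simultaneous optimality at cardinality $n$ holds for all problems iff the target is an inner product space or has dimension at most $n+1$.
2. For every infinite dimensional target, the price with $n$ evaluations is of order $\sqrt{\kappa_n}$, where $\kappa_n$ is the geometric parameter (4.1). The largest possible order is $(n/\log(n+1))^{1/4}$.
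3. For the target $L_q$, $1\le q\le\infty$, the price with $2n-k$ evaluations, $1\le k\le n$, is of order $(1+k\kappa_n/n)^{1/2}$. Here the constants depend on $q$.
4. For $L_2$ approximation with all information restricted to function values, the price with $n+j$ points, $0\le j\le n$, is of order $(n/(j+1))^{1/4}$.

With $2n$ evaluations one can simply compute both optimal information operators. By Conclusion 3, little else can be done in $L_\infty$: a bounded price requires $2n-O(\sqrt{n\log n})$ functionals. Function values in $L_2$ behave differently. Their price with $n$ points is larger, but $(1+\delta)n$ points bring it down to order $\delta^{-1/4}$.

**Example 1.1**

Let $f=(\xi,\eta)\in\mathbb R^n\times\mathbb R^n$, and measure the error in the norm $\max(t\|\xi\|_\infty,\|\eta\|_2)$. Take the worst case over the Euclidean unit ball and the average for a standard Gaussian $f$. Observing $\xi$ gives the errors $1$ and $\sqrt n$. Observing $\eta$ gives $t$ and about $t\sqrt{\log n}$. If $t=(n/\log n)^{1/4}$, each choice loses a factor of order $t$ in one model. We shall see that mixing the two choices does not help, and that no problem has a loss of larger order. We return to this in Section 7. □

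Section 2 reduces the question to one about subspaces. Conclusions 1 and 2 are proved in Sections 3 and 4. Section 5 gives the upper bound of Conclusion 3 for all targets. Function values are treated in Section 6, and the spaces $L_q$ in Section 7.

## 2. Worst and Average Case Models

We keep the model of TWW, except that the target $F_2\ne\{0\}$ is an arbitrary real normed space. Euclidean norms are written $|\cdot|$.

A *problem* consists of a linear operator $S:F_1\to F_2$, where $F_1=\mathbb R^m$, and a linear bijection $T$ of $F_1$ onto a Euclidean space $F_4$. We are given a probability measure $\mu(df)=w(|Tf|)\,df$ and a measurable error weight $\rho\ge0$. Put $\bar\rho(x)=x\rho(x)$, and assume that

$$\|\bar\rho\|_\infty=\sup_{x>0}\bar\rho(x)<\infty,\qquad \|\bar\rho\|_2^2=\int\bar\rho^{\,2}(|Tf|)\,\mu(df)>0 .$$

Information of cardinality at most $M$ is a linear map $N:F_1\to\mathbb R^M$. Its radii are

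$$r(N)=\inf_\phi\sup_f\|Sf-\phi(Nf)\|\,\rho(|Tf|),$$

$$r^{avg}(N)=\inf_\phi\Big\{\int\|Sf-\phi(Nf)\|^2\rho^2(|Tf|)\,\mu(df)\Big\}^{1/2}.$$

In the second formula $\phi$ is measurable, and we use the convention $0\cdot\infty=0$. For $1\le n<m$, let $r(n)$ and $r^{avg}(n)$ be the minimal radii over information of cardinality at most $n$.

**Definition 2.1**

Fix $F_2$ and $n$, and let $\alpha,\beta\ge1$. The pair $(\alpha,\beta)$ is *attainable with $M$ functionals* iff every problem with target $F_2$ has information $N$ of cardinality at most $M$ such that

$$r(N)\le\alpha\,r(n),\qquad r^{avg}(N)\le\beta\,r^{avg}(n).$$

The *price* $\Delta(n,M)$ is the infimum of the $\alpha$ for which $(\alpha,\alpha)$ is attainable. □

For a linear operator $v$ on a Euclidean space, let $\ell(v)=(\mathbb E\|vg\|^2)^{1/2}$, where $g$ is a standard Gaussian vector. Put $K=ST^{-1}$. For a subspace $E\subset F_4$ define

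$$W(E)=\|K|_E\|,\qquad A(E)=\ell(K|_E).$$

The next lemma is known. Its proof is the reflection argument of TWW.

**Lemma 2.1**

If $E=T(\ker N)$, then

$$r(N)=\|\bar\rho\|_\infty W(E),\qquad r^{avg}(N)=\|\bar\rho\|_2\,A(E)/\sqrt m .$$

**Proof**

Let $h=Tf$, and let $P$ be the orthogonal projection onto $E$. The spline algorithm returns $K(h-Ph)$ and has error $\|KPh\|$.

The reflection $h\mapsto h-2Ph$ preserves the data, the length $|h|$, and the measure. The errors of any algorithm at a point and its reflection add up to at least $2\|KPh\|$. Their maximum and their quadratic mean are therefore at least $\|KPh\|$. Hence the spline algorithm is optimal in both models.

The first formula follows. For the second, note that $h/|h|$ is uniform on the sphere and independent of $|h|$. □

Thus attainability does not depend on $\rho$ or $w$. Let $W_n$ and $A_n$ be the minima of $W$ and $A$ over subspaces of codimension at most $n$. We seek $E$ of codimension at most $M$ with

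$$W(E)\le\alpha W_n,\qquad A(E)\le\beta A_n. \tag{2.1}$$

Both $W$ and $A$ increase with the subspace, the latter by Jensen's inequality. Both are subadditive on orthogonal sums, and

$$W(E)\le A(E)\le\sqrt{\dim E}\;W(E). \tag{2.2}$$

Splitting $E$ into $E\cap E'$ and its orthogonal complement in $E$ gives

$$A(E)\le A(E')+\sqrt n\,W(E)\qquad\text{if }\operatorname{codim}E'\le n. \tag{2.3}$$

If one of $A_n,W_n$ is zero, then both are zero and (2.1) is trivial. In upper bounds we assume that they are positive.

**Remark 2.1**

For $\rho(x)=1/x$ our lower bounds also hold for adaptive information $N$ with $M<m$ Borel functionals that are linearly independent along every path.

To see this, orthonormalize the functionals, and let $E_y\subset F_4$ be their common kernel along the path with data $y$. Letting $h$ tend to infinity within a fiber gives $r(N)\ge W(E_y)$ for every $y$.

For standard Gaussian $h$, the vector $y$ is standard Gaussian, and given $y$ the component of $h$ in $E_y$ is standard Gaussian. Our measure and error weight multiply this law by a function of $|h|$. Consequently
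$$r^{avg}(N)^2=\int A(E_y)^2\,\nu(dy),$$
where $\nu$ does not depend on the functionals and has mass $\|\bar\rho\|_2^2/m$. Some path therefore gives nonadaptive information that is at least as good as $N$ in both models. □

## 3. Exactly Optimal Information

**Theorem 3.1**

Let $n\ge1$. The pair $(1,1)$ is attainable with $n$ functionals iff $\dim F_2\le n+1$ or $F_2$ is an inner product space. In all other cases there is a counterexample with $m=n+2$. □

We need two lemmas. In both we assume that every problem with $m=n+2$ has information of cardinality $n$ which is optimal in both models. We fix a subspace $X\subset F_2$ of dimension $n+2$.

**Lemma 3.1**

Let $Z\subset X$ have dimension $n$, let $v:\mathbb R^2\to X$ be linear, and put
$$\mathcal V=\{v+u:\ u:\mathbb R^2\to Z\text{ linear}\}.$$
If $v$ minimizes $\ell$ on $\mathcal V$, then it minimizes the operator norm on $\mathcal V$.

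**Proof**

Give $Z$ a Euclidean norm, and consider $K_R(\xi,z)=v\xi+Rz$ on $\mathbb R^2\oplus Z$. Let $E_R$ be a plane which minimizes both $W$ and $A$.

Comparison with $\mathbb R^2\oplus0$ gives $W(E_R)\le\|v\|$. Every unit vector $(\xi,z)\in E_R$ thus satisfies $R\|z\|\le2\|v\|$. For large $R$, it follows that $E_R$ is the graph of $u_R/R$, where the operators $u_R:\mathbb R^2\to Z$ are uniformly bounded.

On the graph of any $u/R$, the values of $W$ and $A$ are
$$\|(v+u)Q\|\quad\text{and}\quad\ell((v+u)Q),\qquad Q=(I+u^*u/R^2)^{-1/2}.$$
Let $R\to\infty$ along a sequence on which $u_R$ converges. We obtain $v'\in\mathcal V$ which minimizes both norms.

Suppose that $v$ also minimizes $\ell$. We have

$$\Big\|\frac{v\xi+v'\xi}2\Big\|^2\le\Big(\frac{\|v\xi\|+\|v'\xi\|}2\Big)^2\le\frac{\|v\xi\|^2+\|v'\xi\|^2}2 ,$$

and minimality forces equality of the Gaussian averages. Hence $\|v\xi\|=\|v'\xi\|$ for all $\xi$, and $\|v\|=\|v'\|$. □

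Call a unit vector $x\in X$ *regular* if there are a hyperplane $H\subset X$ not containing $x$ and a Euclidean norm on $H$ such that

$$\lambda^2\le\|\lambda x+y\|^2\le\lambda^2+|y|^2,\qquad\lambda\in\mathbb R,\ y\in H. \tag{3.1}$$

A point at which a centered inscribed ellipsoid touches the unit sphere is regular. Indeed, a functional supporting the ball there also supports the ellipsoid, and we may take its kernel as $H$.

Such points are dense in the sphere. Given a unit vector $x_0$, take centered ellipsoids shrinking to the segment $[-x_0,x_0]$, and rescale each so that it touches the sphere from inside. The contact points tend to $\pm x_0$.

**Lemma 3.2**

If $x$ and $H$ satisfy (3.1), then $\|x+y\|=\|x-y\|$ for all $y\in H$.

**Proof**

Let $q=\|\cdot\|^2$, and let $g_1,g_2$ be independent standard normal variables. On $H$ define

$$V(y)=\mathbb E\,q(g_1x+g_2y),\qquad U(y)=\mathbb E\Big[\frac{g_1}{g_2}\big(q(g_1x+g_2y)-g_1^2\big)\Big].$$

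The function $V$ is convex and even. By (3.1), $V(y)>V(0)=1$ for $y\ne0$. The inequality $|q(a)-q(b)|\le\|a-b\|(\|a\|+\|b\|)$ shows that $U$ is well defined and locally Lipschitz. Changing the sign of $g_2$ shows that $U$ is odd.

The set where $q$ is not differentiable is a null cone, so it meets $x+H$ in a null set. By Fubini's theorem, almost every $y\in H$ has the property that $q$ is almost surely differentiable at $g_1x+g_2y$. Call such $y$ *good*, and put

$$M_i=\mathbb E\big[g_i\,Dq(g_1x+g_2y)\big]\in X^*,\qquad i=1,2 .$$

Dominated convergence gives

$$DU(y)=M_1|_H,\qquad DV(y)=M_2|_H. \tag{3.2}$$

Likewise, $M_1$ and $M_2$ are the partial derivatives of $\ell^2$ at the operator $v\xi=\xi_1x+\xi_2y$, with respect to its two columns.

*Step 1. If $y$ is good and $0<|y|<1$, then $DU(y)$ is a multiple of $DV(y)$.*

The space $Z_0=\ker M_1\cap\ker M_2$ has dimension at least $n$. Suppose that it is not contained in $H$. Then it contains some $z=x+y_0$ with $y_0\in H$. Choose an $n$-dimensional $Z$ with $z\in Z\subset Z_0$.

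By convexity, $v$ minimizes $\ell^2$ on $\mathcal V$. By Lemma 3.1, every member of $\mathcal V$ has norm at least $\|v\|\ge1$. However, $v_\delta\xi=\xi_1(x-\delta z)+\xi_2y$ defines a member of $\mathcal V$, and

$$\|v_\delta\xi\|^2\le(1-\delta)^2\xi_1^2+|\xi_2y-\delta\xi_1y_0|^2 .$$

Subtract the right side from $|\xi|^2$. The resulting quadratic form has diagonal entries $2\delta+O(\delta^2)$ and $1-|y|^2$, and off-diagonal entry $O(\delta)$. It is positive definite for small $\delta>0$. Thus $\|v_\delta\|<1$, a contradiction.

Hence $Z_0\subset H$. Since $\dim H=n+1$, the functionals (3.2) are linearly dependent. The second is nonzero, because $DV(y)y\ge V(y)-1>0$.

*Step 2. The function $U$ vanishes near zero.*

Let $c_0=\min_{|y|=1}V(y)>1$. For almost every two dimensional subspace $\Pi\subset H$, almost every point of $\Pi$ is good. Fix such a $\Pi$.

For $1<c<c_0$, the set $\{y\in\Pi:V(y)=c\}$ is a closed convex curve, symmetric about zero and contained in $0<|y|<1$. By the coarea formula, for almost every $c$ almost all points of this curve are good. Step 1 then shows that the Lipschitz function $U$ has derivative zero almost everywhere along the curve. So $U$ is constant on the curve, and the constant is zero because $U$ is odd.

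Since $V$ increases strictly along rays, continuity gives $U=0$ on $\{y\in H:V(y)<c_0\}$.

*Step 3. We invert the Gaussian average.*

Fix $y\in H$ and put $d(t)=q(x+ty)-q(x-ty)$. Then $|d(t)|\le8t\|y\|$ for $t>0$. Under the Gaussian law weighted by $g_1^2$, the ratio $g_2/g_1$ has density $2/(\pi(1+\tau^2)^2)$. Therefore

$$U(sy)=\frac{2s^4}{\pi}\int_0^\infty\frac{d(t)}{t\,(s^2+t^2)^2}\,dt,\qquad s>0 .$$

The integral is analytic in $s>0$ and vanishes for small $s$, so it vanishes identically. It equals

$$\int_0^\infty\lambda e^{-\lambda s^2}\Big(\int_0^\infty e^{-\lambda t^2}\frac{d(t)}t\,dt\Big)d\lambda .$$

Two applications of the uniqueness theorem for Laplace transforms give $d=0$. □

**Proof of Theorem 3.1**

For inner product spaces, sufficiency is Theorem 4.1 of TWW.

Let $\dim F_2\le n+1$. If $\operatorname{rank}K\le n$, both minimal radii vanish. Otherwise let $h_0$ minimize $\|Kh\|$ over unit vectors of $(\ker K)^\perp$. Every $E$ of codimension at most $n$ contains a unit vector of this $(n+1)$-dimensional space, so $A(E)\ge W(E)\ge\|Kh_0\|$. Both inequalities are equalities for $E=\ker K\oplus\operatorname{lin}\{h_0\}$.

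For necessity, take any $X$ as in the lemmas. By Lemma 3.2, the map $\lambda x+y\mapsto-\lambda x+y$ is an isometry of $X$ for each regular $x$.

The group of linear isometries of $X$ is compact, so it preserves some inner product. For that inner product the map above is the orthogonal reflection along $x$. Since regular vectors are dense, the group contains all reflections, and hence the whole orthogonal group. The norm of $X$ is therefore Euclidean. As $X$ was arbitrary, $F_2$ satisfies the parallelogram law. □

## 4. Nearly Optimal Information

For an operator $v$ from a finite dimensional Euclidean space into $F_2$, let

$$a_j(v)=\min\{\|v|_E\|:\operatorname{codim}E<j\}$$

be its $j$th approximation number. Define

$$\kappa_n=\kappa_n(F_2)=\sup_{v\ne0}\ \max_{1\le j\le n}\frac{\sqrt j\,a_j(v)}{\ell(v)}. \tag{4.1}$$

Then $1\le\kappa_n\le\sqrt n$. This is the weak cotype 2 constant of Milman and Pisier [86], truncated at $n$; see Pisier [89, Chapter 10].

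**Theorem 4.1**

(i) For every $F_2$, the pair $(\alpha,\beta)$ is attainable with $n$ functionals if $(\alpha-1)(\beta-1)\ge\kappa_n$.

(ii) If $F_2$ is infinite dimensional and $(\alpha,\beta)$ is attainable with $n$ functionals, then $\alpha\beta\ge\kappa_n/288$.

In particular, every infinite dimensional target satisfies

$$\sqrt{\kappa_n}/17\le\Delta(n,n)\le1+\sqrt{\kappa_n}.\qquad\square$$

The first lemma builds an analogue of Example 1.1 in an arbitrary target. We use the theorem of Dvoretzky [61]: every infinite dimensional normed space admits, for each $n$, a linear map $J$ from $\mathbb R^n$ into it with $|\eta|\le\|J\eta\|\le2|\eta|$.

**Lemma 4.1**

Let $F_2$ be infinite dimensional and $1\le d\le j\le n$. Suppose that $v:\mathbb R^j\to F_2$ satisfies $\|v|_E\|\ge1$ whenever $\dim E\ge d/2$. If $(\alpha,\beta)$ is attainable with $n+j-d$ functionals, then

$$\alpha\beta\ge\frac{\sqrt d}{36\,\ell(v)} .$$

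**Proof**

Choose finitely many functionals $\psi_i$ of norm one such that $\max_i|\psi_i(y)|\ge\|y\|/2$ on the range of $v$. Let $Y$ be their common kernel. For $y$ in the range of $v$ and $y'\in Y$,

$$\|y+y'\|\ge\max(\|y\|/2,\ \|y'\|/3). \tag{4.2}$$

Take $J:\mathbb R^n\to Y$ from Dvoretzky's theorem, and define

$$K(\xi,\eta)=6\alpha\,v\xi+J\eta\qquad\text{on }\mathbb R^j\oplus\mathbb R^n .$$

Observing $\xi$ gives $W_n\le2$. Observing $\eta$ gives $A_n\le6\alpha\ell(v)$. By attainability there is a subspace $E$ of dimension $d$ with
$$W(E)\le2\alpha,\qquad A(E)\le6\alpha\beta\,\ell(v).$$

Consider the quadratic form $|\eta|^2$ on $E$. Suppose that at least $d/2$ of its eigenvalues are at most $1/2$. On the span of the corresponding eigenvectors we have $|\xi|^2\ge|(\xi,\eta)|^2/2$, so this span projects injectively into $\mathbb R^j$. It therefore contains a vector of length at most $\sqrt2$ with $\|v\xi\|\ge1$. By (4.2), $W(E)\ge3\alpha/\sqrt2>2\alpha$, which is impossible.

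The trace of the form thus exceeds $d/4$. Now (4.2) gives $A(E)\ge\sqrt d/6$, and the lemma follows. □

**Lemma 4.2**

There are $j\le n$ and $v:\mathbb R^j\to F_2$ such that $\ell(v)\le8\sqrt j/\kappa_n$, and $\|v|_E\|\ge1$ whenever $\dim E\ge j/2$.

**Proof**

Choose $v_0\neq0$ with $\max_{i\le n}\sqrt i\,a_i(v_0)\ge\kappa_n\ell(v_0)/2$. Let the maximum occur at $i=p$, and normalize so that $a_p(v_0)=1$. Put $j=\lceil p/2\rceil$.

By maximality, $a_j(v_0)\le\sqrt2$. Let $v_1$ be a restriction of $v_0$ to a subspace of codimension less than $j$ with $\|v_1\|\le\sqrt2$. Then $a_j(v_1)\ge a_{2j-1}(v_0)\ge1$.

We use the standard triangular selection from the theory of $s$-numbers. For $i=1,\dots,j$, let $h_i$ maximize $\|v_1h\|$ over unit vectors orthogonal to $h_1,\dots,h_{i-1}$. Then $\|v_1h_i\|\ge1$. Choose $\psi_i$ of norm one with $\psi_i(v_1h_i)=\|v_1h_i\|$. On the orthogonal complement of $h_1,\dots,h_{i-1}$, the functional $\psi_i\circ v_1$ attains its norm at $h_i$. It therefore vanishes at $h_l$ for $l>i$.

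The matrix $B=(\psi_i(v_1h_l))$ is thus triangular, its determinant is at least one, and its rows have length at most $\sqrt2$. Its squared singular values have sum at most $2j$. The product of the largest $\lfloor j/2\rfloor$ of them is at most $4^{j/2}$, because $(2j/x)^x$ increases on $(0,j/2]$. The remaining $\lceil j/2\rceil$ have geometric mean at least $1/4$, and hence sum at least $j/8$.

Identify $\operatorname{lin}\{h_1,\dots,h_j\}$ with $\mathbb R^j$. If $E\subset\mathbb R^j$ has dimension at least $j/2$, then

$$j\,\|v_1|_E\|^2\ge\|B|_E\|_{HS}^2\ge j/8,$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Take $v=\sqrt8\,v_1|_{\mathbb R^j}$. Then $\ell(v)\le2\sqrt{8p}/\kappa_n\le8\sqrt j/\kappa_n$. □

**Proof of Theorem 4.1**

Part (ii) follows from the two lemmas with $d=j$.

For (i), choose $E_1,E_2$ of codimension $n$ with $A(E_1)=A_n$ and $W(E_2)=W_n$. Among subspaces $F\subset E_1$ with $W(F)\le(\alpha-1)W_n$, take one whose codimension $i$ in $E_1$ is least. If $i=0$, then $E_1$ satisfies (2.1).

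Otherwise put $j=\min(i,n)$. By minimality and (4.1),
$$(\alpha-1)W_n<a_j(K|_{E_1})\le\kappa_nA_n/\sqrt j .$$
Therefore

$$\sqrt j\,W_n\le(\beta-1)A_n. \tag{4.3}$$

If $i\ge n$, then $E_2$ satisfies (2.1), by (2.3) and (4.3).

If $i<n$, then $F^\perp$ has dimension $n+i$, so it contains an $i$-dimensional subspace $D$ of $E_2$. The orthogonal sum $E=F\oplus D$ has codimension $n$, and

$$W(E)\le(\alpha-1)W_n+W_n,\qquad A(E)\le A_n+\sqrt i\,W_n\le\beta A_n .\qquad\square$$

## 5. How Much Do Additional Evaluations Help?

**Theorem 5.1**

For every $F_2$ and $1\le k\le n$, the pair $(\alpha,\beta)$ is attainable with $2n-k$ functionals if

$$(\alpha-1)(\beta-1)\ge2+5\,\frac kn\,\kappa_n .$$

**Proof**

For $k>n/4$ this follows from Theorem 4.1. Let $k\le n/4$. Take $E_1,E_2$ as in the preceding proof, and let $E_0=E_1\cap E_2$ have codimension $n+l$. If $l\le n-k$, we use $E_0$.

Otherwise $3n/4<l\le n$. Let $L_i$ be the orthogonal complement of $E_0$ in $E_i$, so that $\dim L_i=l$. Adding $k$ dimensions to $E_0$ gives codimension at most $2n-k$. We do this in two ways.

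First, for any $k$-dimensional $D_2\subset L_2$,

$$W(E_0\oplus D_2)\le W_n,\qquad A(E_0\oplus D_2)\le A_n+\sqrt k\,W_n. \tag{5.1}$$

For the second choice, apply (4.1) to $K|_{L_1}$ with $j=\lceil n/4\rceil$. We get $L\subset L_1$ of dimension $p>n/2$ with $W(L)\le2\kappa_nA_n/\sqrt n$. Let $G:\mathbb R^k\to L$ have independent standard normal entries. Chevet's inequality, in the form of Gordon [85], states that

$$\mathbb E\|KG\|\le A(L)+\sqrt k\,W(L).$$

Write $G=QB$, where $B=(G^*G)^{1/2}$. By rotation invariance the isometry $Q$ is independent of $B$, and $\mathbb EB=\gamma I$ for a scalar $\gamma$. We have
$$\mathbb E\operatorname{tr}B^2=kp,\qquad \mathbb E\operatorname{tr}B^4=kp(p+k+1)\le3kp^2 .$$
Hölder's inequality gives $\gamma\ge\sqrt{p/3}\ge\sqrt{n/6}$. Jensen's inequality gives $\gamma\,\mathbb E\|KQ\|\le\mathbb E\|KG\|$.

Hence some $k$-dimensional $D_1\subset L$ has $W(D_1)\le\theta A_n$, where
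$$\theta=\sqrt{6/n}\,\big(1+2\kappa_n\sqrt{k/n}\big).$$
For this subspace,

$$W(E_0\oplus D_1)\le W_n+\theta A_n,\qquad A(E_0\oplus D_1)\le A_n. \tag{5.2}$$

If both (5.1) and (5.2) failed to give (2.1), we would have $\sqrt k\,W_n>(\beta-1)A_n$ and $\theta A_n>(\alpha-1)W_n$. Multiplying these inequalities gives
$$(\alpha-1)(\beta-1)<\theta\sqrt k\le2+5k\kappa_n/n,$$
contrary to the assumption. □

Section 7 shows that this bound has the correct order in every $L_q$.

## 6. Function Values

We now take a Hilbert target and restrict the functionals. Let $F_1$ be a space of square integrable real functions on $[0,1]$, of finite dimension $m>n$. Let $S$ be the embedding into $L_2[0,1]$, which we assume to be one-to-one. The operator $T$ is arbitrary.

In this section all information consists of function values. In particular, $r(n)$, $r^{avg}(n)$, $W_n$ and $A_n$ are infima over sets of $n$ points. Attainability refers to all problems of this kind.

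**Theorem 6.1**

There is an absolute constant $C$ such that the following hold for $0\le j\le n$.

(i) The pair $(\alpha,\beta)$ is attainable with $n+j$ points if $(\alpha-1)(\beta-1)\ge C\sqrt{n/(j+1)}$.

(ii) If it is attainable with $n+j$ points, then $\alpha\beta\ge\frac1{216}\sqrt{n/(j+1)}$.

Thus the price is of order $(n/(j+1))^{1/4}$.

**Proof**

(i) We use Theorem 1 of Dolbeault, Krieg and Ullrich [23]. There is an absolute integer $c$ with the following property. If a separable reproducing kernel Hilbert space with finite trace embeds in $L_2$ with singular values $\sigma_0\ge\sigma_1\ge\cdots$, then the infimal squared worst case error of linear algorithms using $cp$ function values is at most $p^{-1}\sum_{i\ge p}\sigma_i^2$.

Choose two sets of $n$ points whose subspaces satisfy

$$A(E_1)\le\min\big(2,\tfrac{1+\beta}2\big)A_n,\qquad W(E_2)\le\min(2,\alpha)W_n .$$

Apply the cited theorem, with $p=\lfloor j/c\rfloor$, to the complexification of the space of functions vanishing on the first set. Its squared singular values sum to $A(E_1)^2$. If $j<c$, use (2.2) instead. In either case at most $j$ further points give a subspace $E\subset E_1$ with

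$$W(E)\le C_0A_n/\sqrt{j+1},\qquad A(E)\le\beta A_n ,$$

where $C_0$ is absolute. Also $A(E_2)\le\frac{1+\beta}2A_n+2\sqrt n\,W_n$ by (2.3).

If neither $E$ nor $E_2$ satisfies (2.1), then $C_0A_n>\alpha\sqrt{j+1}\,W_n$ and $4\sqrt n\,W_n>(\beta-1)A_n$. Hence $\alpha(\beta-1)<4C_0\sqrt{n/(j+1)}$. This proves (i) with $C=4C_0$.

(ii) Suppose that $216\,\alpha\beta<\sqrt{n/(j+1)}$. Put $t=9\alpha$ and $L=2(j+1)$, so that $L\le n$. Write
$$n=L(d-1)+e,\qquad0\le e<L .$$
Then $d\ge2$ and $Ld>n$.

We first work on a finite weighted set, made of $L$ blocks and $e$ single points. The use of simplex-like blocks comes from lower bounds for column selection; see Deshpande, Rademacher, Vempala and Wang [06] and Guruswami and Sinop [12]. We add two competing families of points to each block.

Let $R>\alpha$ be large. A single point has weight one, and the function value there is $R$ times a coordinate of its own. A block has points $x_i,p_i,q_i$, $1\le i\le d$, and Euclidean coordinates $(c,\zeta,z,\eta)$. Here $\zeta,z\in\mathbb R$, and $c,\eta\in\mathbb R^d$ each have coordinate sum zero. Define

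$$f(x_i)=Rc_i+\frac{\zeta}{\sqrt d},\qquad f(p_i)=Rc_i+\frac{tz}d,\qquad f(q_i)=Rc_i+\eta_i .$$

The function $f$ determines all coordinates, and we let $Tf$ be the vector of these coordinates. For now give weight one to $x_i$ and weight zero to $p_i,q_i$. The block then contributes $R^2|c|^2+\zeta^2$ to $\|Sf\|^2$.

Call a block *tight* if it contains exactly $d-1$ sample points and these have distinct indices $i$. Let $n_x,n_p,n_q$ count the samples of the three types. The samples vanish iff
$$Rc=B\omega,\qquad\omega=(\zeta,z,\eta),$$
for a linear map $B$ independent of $R$. At a sampled index, the entry of $B\omega$ is $-\zeta/\sqrt d$, $-tz/d$ or $-\eta_i$, according to the type. At the remaining index it is minus the sum of these entries. Therefore

$$\|B\|\ge\frac{n_pt}d,\qquad\|B\|_{HS}^2\ge\frac{n_x^2}d+n_q\Big(1-\frac1d\Big). \tag{6.1}$$

Choose $R$ larger than all the finitely many norms $\|B\|$. The parametrization $\omega\mapsto(B\omega/R,\omega)$ of the kernel then stretches lengths by factors between $1$ and $\sqrt2$. So for a tight block,

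$$W\ge\|B\|/\sqrt2,\qquad\|B\|_{HS}^2/2\le A^2\le\|B\|_{HS}^2+1. \tag{6.2}$$

For the whole problem, $W$ is the maximum and $A^2$ is the sum of the contributions of the blocks and single points.

We bound the minimal radii by sampling all single points and $d-1$ points of each block. If we use the points $q_i$, then $B\omega=-\eta$, and so $W_n\le1$. If we use the points $p_i$, then $\|B\|_{HS}^2=t^2(d-1)/d$, and so

$$A_n\le\sqrt{L(t^2+1)}\le18\alpha\sqrt{j+1}.$$

Now take any set of at most $n+j$ points. If it misses a single point, or misses two indices of one block, then $W\ge R>\alpha W_n$.

Otherwise each block has at least $d-1$ samples, and at most $j$ blocks have more. Thus at least $L/2$ blocks are tight. In each tight block one of $n_x,n_p,n_q$ is at least $d/6$. There are two cases.

*Case 1.* Some tight block has $n_p\ge d/6$. Then (6.1) and (6.2) give $W\ge t/(6\sqrt2)>\alpha W_n$.

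*Case 2.* Every tight block has $n_x\ge d/6$ or $n_q\ge d/6$. Each then contributes at least $d/72$ to $A^2$. Hence
$$A\ge\sqrt{Ld}/12>\sqrt n/12>\beta A_n .$$

Every point set therefore violates (2.1) strictly. There are finitely many point sets, so this remains true when $p_i$ and $q_i$ receive a sufficiently small positive weight. Finally, partition $[0,1]$ into intervals with lengths proportional to the weights, and regard each $f$ as a step function. This multiplies $W$ and $A$ by a common constant and gives the required problem. □

## 7. Example

We return to Example 1.1 and treat all the spaces $L_q=L_q[0,1]$. Arbitrary linear functionals are allowed again. Put

$$\gamma_n(q)=\begin{cases}1,&1\le q\le2,\\ n^{1/2-1/q},&2<q<\infty,\\ \sqrt{n/\log(n+1)},&q=\infty .\end{cases}$$

The constants implied by $\asymp$ depend only on $q$.

**Theorem 7.1**

Every target satisfies $\kappa_n\le C\gamma_n(\infty)$ with an absolute constant $C$. For $F_2=L_q$ we have $\kappa_n\asymp\gamma_n(q)$ and

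$$\Delta(n,2n-k)\asymp\Big(1+\frac kn\,\gamma_n(q)\Big)^{1/2},\qquad1\le k\le n .$$

**Proof**

Let $a_j(v)>0$. As in Lemma 4.2, there are orthonormal $h_1,\dots,h_j$ with $\|vh_i\|\ge a_j(v)$. Condition on the absolute values of independent standard normal $g_i$, and average over all signs except that of the largest. Jensen's inequality gives

$$\ell(v)^2\ge\mathbb E\Big\|\sum_{i\le j}g_i\,vh_i\Big\|^2\ge a_j(v)^2\,\mathbb E\max_{i\le j}g_i^2\ge c\,a_j(v)^2\log(j+1).$$

This proves the first assertion.

For $q<\infty$, the space $L_q$ has cotype $s=\max(2,q)$. That is,
$$\Big(\sum\|x_i\|^s\Big)^{1/s}\le C_q\Big(\mathbb E\Big\|\sum g_ix_i\Big\|^2\Big)^{1/2}.$$
Hence $j^{1/s}a_j(v)\le C_q\ell(v)$, and $\kappa_n\le C_q\gamma_n(q)$. Theorem 5.1 now gives the upper bound on the price for every $q$.

The lower bounds are trivial for $q\le2$. For $q>2$, let $\iota:\mathbb R^n\to\ell_q^n\subset L_q$ be the identity. Gaussian moment estimates give $\ell(\iota)\le C_q\sqrt n/\gamma_n(q)$. If $P$ is the orthogonal projection onto a subspace $E$, then

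$$\|\iota|_E\|\ge\max_i|Pe_i|\ge\sqrt{\dim E/n}.$$

Thus $a_{\lceil n/2\rceil}(\iota)\ge1/\sqrt2$, and $\kappa_n\ge c_q\gamma_n(q)$.

Finally, apply Lemma 4.1 with $j=n$, $d=k$ and $v=\sqrt{2n/k}\;\iota$. Every pair attainable with $2n-k$ functionals satisfies

$$\alpha\beta\ge\frac{k}{36\sqrt{2n}\,\ell(\iota)}\ge c_q\frac kn\,\gamma_n(q).$$

Together with $\alpha\beta\ge1$, this completes the proof. □

The orders we have obtained are collected below. In the last column $0<\delta<1$ is fixed and $n\to\infty$.

| Target and information | Price with $n$ evaluations | Price with $(1+\delta)n$ evaluations |
|---|---|---|
| $L_2$, all functionals (TWW) | exactly $1$ | exactly $1$ |
| $L_q$, $1\le q<2$, all functionals | bounded, but exact optimality fails | bounded |
| $L_q$, $2<q<\infty$, all functionals | $n^{1/4-1/(2q)}$ | $n^{1/4-1/(2q)}$ |
| $L_\infty$, all functionals | $(n/\log n)^{1/4}$ | $(n/\log n)^{1/4}$ |
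| $L_2$ approximation, function values | $n^{1/4}$ | $\delta^{-1/4}$ |
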